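# Near-Optimal Inputs at Every Length and Every Lag: Window-Independent Autocorrelation Bounds, Digital Chirps and System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithms, how small the autocorrelations of a single infinite bounded input can be. We show that there is a complex sequence of amplitude at most one and average power arbitrarily close to one whose unnormalized correlation at lag $\tau$ is $O(\sqrt\tau\log^3 2\tau)$ over every window, whatever its length or position. The order $\sqrt\tau$ cannot be improved. The normalized correlations of this sequence therefore decay like $1/n$ at each fixed lag, faster than those of white noise, and like $n^{-1/2}\log^3 n$ at the worst lag. The proof is topological. We also give an explicit unimodular sequence, a polynomial chirp in the digits of the time index, whose worst-case correlation decays like $n^{-1/2+\epsilon}$ in every window and under every Doppler shift. The corresponding exponent for Saligrama's cubic chirp is $1/4$. We derive consequences for Toeplitz sensing matrices and for identification in the presence of unmodeled dynamics.

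## 1 Introduction

Probing signals with small autocorrelation are used in radar, channel estimation and control. When the length of the experiment is fixed in advance, many designs have correlations of about the square root of that length. Examples are the Legendre and Alltop sequences [3, 5], and [6, 7] give recent results on aperiodic correlations.

System identification asks for more. The model order and the stopping time are often unknown, and the impulse response has an infinite tail that the model omits. A periodic input confounds this tail with the modeled coefficients. One therefore needs a single infinite input that is good at all lags and all lengths [2].

Known inputs do well in only one of these two variables. Consider the correlation sum at lag $\tau$ over $n$ consecutive samples. For the sine sweep $\exp(2\pi i\alpha t^2)$ with $\alpha$ badly approximable, the sum is $O(\tau)$ for all $n$. For the Rudin–Shapiro sequence it is $O(\tau\log n)$ [4]. Both sequences have correlations proportional to $n$ at some lags comparable to $n$. White noise has no such bad lags, but its sums are of size about $\sqrt n$ even at $\tau=1$.

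Saligrama [1] proposed the cubic chirp $\exp(2\pi i\alpha t^3)$, with $\alpha$ a quadratic irrational. Up to logarithms, he bounded its sums by $n^{3/4}$ for $\tau=O(n)$, in every window and under Doppler shifts. He used this to obtain Toeplitz matrices with the restricted isometry property (RIP).

Our main result is that one bounded input can have all its correlation sums bounded by $C\sqrt\tau\log^3 2\tau$, **with no dependence on the window**. A standard rank argument [8, 9] shows that $\sqrt\tau$ is necessary, even for an input tailored to one range of lags. Not knowing the model order or the length of the experiment thus costs only a logarithmic factor. We know of no earlier bounded sequence of positive power with a window-independent bound $o(\tau)$.

The proof rests on two observations. Modulating a sequence rotates each of its off-peak correlations, so a Borsuk–Ulam theorem applies. Also, although there are more constraints than samples, only a few can fail at once. Borsuk–Ulam theorems have long been used to balance sums, as in [10], and counting tight constraints is familiar from discrepancy theory [11].

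This argument gives no formula. Our second result is an explicit sequence with correlation sums $O(n^{1/2}(n\tau)^\epsilon)$ in every window and at every Doppler shift. It keeps the uniformity of the cubic chirp and brings the decay exponent from $1/4$ arbitrarily close to the optimal $1/2$.

Section 2 gives the definitions and the lower bounds. Section 3 constructs the two sequences. Section 4 applies them to sensing and identification, and Section 5 discusses their limitations.

## 2 Problem Setup

We write $e(x)=\exp(2\pi ix)$, and an asterisk denotes complex conjugation. A *window* is a finite interval of nonnegative integers. An input $u_0,u_1,\ldots$ with $|u_t|\le1$ drives a system with impulse response $g\in\ell_1$, and we observe

$$
y_t=\sum_{j=0}^t g_ju_{t-j}+w_t,\qquad 0\le t<n .
$$

Here $w$ is white circular Gaussian noise of variance $\sigma^2$. Put $E_n=\sum_{t<n}|u_t|^2$. The correlation estimator is

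$$
\hat g_k=\frac1{E_{n-k}}\sum_{t=k}^{n-1}y_tu_{t-k}^* . \tag{1}
$$

Every other coefficient $g_j$, modeled or not, enters (1) through a correlation of the input at lag $|j-k|$.

**Definition 1.** For a window $I$, a lag $\tau\ge1$ and a real Doppler shift $\nu$, let

$$
A(I,\tau,\nu)=\sum_{t\in I}u_{t+\tau}u_t^*\,e(\nu t),\qquad R(I,\tau)=A(I,\tau,0).
$$

**Definition 2** (after [1]). The input has *polynomially decaying autocorrelation* (PDACF) with exponent $\gamma\in(0,1]$ if

$$
|R([0,n-\tau),\tau)|\le Cn^{-\gamma}E_n\qquad\text{for all }1\le\tau<n .
$$

We first record what cannot be achieved. The argument is that of Welch [8], applied to windows as in [9].

**Proposition 1.** *Let $|u_t|\le1$. Suppose that $\sum_{a\le t<a+H}|u_t|^2\ge\kappa H$, where $\kappa>0$ and $H\ge8/\kappa^2$. Then for some $1\le\tau<H$ and some window $I\subset[a,a+2H)$,*

$$
|R(I,\tau)|\ge\kappa^2\sqrt H/12 .
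$$

**Proof.** Put $m=\lfloor\kappa^2H/8\rfloor\ge\kappa^2H/16$. Let $G$ be the Gram matrix of the $H$ vectors $(u_{a+s+t})_{0\le t<m}$, $0\le s<H$. Its rank is at most $m$, and its trace is at least $m(\kappa H-m)\ge m\kappa H/2$. Hence

$$
\sum_{s,s'}|G_{ss'}|^2\ge(\operatorname{tr}G)^2/m\ge m\kappa^2H^2/4 .
$$

The diagonal contributes at most $Hm^2\le m\kappa^2H^2/8$. Some off-diagonal entry therefore has squared modulus at least $m\kappa^2/8\ge\kappa^4H/128$. Up to conjugation, this entry is a sum $R(I,\tau)$ of the stated kind. ∎

A window sum is the difference of two sums that start at zero. Taking $a=0$, we see that no input with $E_n\ge\kappa n$ for all $n$ has a PDACF exponent above $1/2$.

A finer analysis of the cubic chirp cannot reach this exponent uniformly over windows.

**Proposition 2.** *Let $u_t=e(\alpha t^3)$ with $\alpha=(1+\sqrt5)/2$. For infinitely many $n$ there are a window $I$ of length $n$ and a lag $\tau\le60n$ with $|R(I,\tau)|\ge cn^{3/4}$, where $c>0$ is absolute.*

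**Proof.** Let $f=f_k$ be a large Fibonacci number. Put $\tau=f_{3k}/f=5f^2+3(-1)^k$ and $n=f\lfloor f/10\rfloor$. Since $\alpha f_{3k}$ is within $1/f_{3k}$ of an integer, we have $3\alpha\tau=h/f+\eta$ with $h\in\mathbb Z$ and $|\eta|\le3f^{-4}$.

For $I=[a,a+n)$, the quantity $|R(I,\tau)|$ is the modulus of $\sum_{0\le s<n}e(3\alpha\tau s^2+\theta s)$ at $\theta=6\alpha\tau a+3\alpha\tau^2$. These values of $\theta$ are dense modulo one, so it suffices to find one real $\theta$ for which the sum is large.

By Parseval's identity there is a multiple $\theta$ of $1/f$ with $|\sum_{0\le s<f}e(hs^2/f+\theta s)|\ge\sqrt f$. The factor $e(\eta s^2)$ has total variation less than $1/5$ on $[0,n]$. Partial summation gives the lower bound $\frac45n/\sqrt f-f/5$, which is of order $n^{3/4}$. ∎

## 3 Sequence Design

### 3.1 A bound that does not depend on the window

The lower bound of Proposition 1 can be matched, up to logarithms, at all scales at once.

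**Theorem 1.** *For every $\delta\in(0,1)$ there are a constant $C_\delta$ and a complex sequence $(u_t)_{t\ge0}$ such that $|u_t|\le1$ for all $t$, $E_n\ge(1-\delta)n$ for all $n$, and*

$$
\Big|\sum_{t\in I}u_{t+\tau}u_t^*\Big|\le C_\delta\sqrt\tau\,\log^3(2\tau) \tag{2}
$$

*for every lag $\tau\ge1$ and every window $I$.*

**Remark.** This one sequence has the PDACF property with every exponent $\gamma<1/2$. A sequence of independent random signs or uniform phases almost surely violates (2) at every lag.

The proof has three steps. We give a criterion for satisfying many inequalities at once, apply it to finite sequences with constants independent of the length, and pass to a limit.

**A feasibility criterion.** We use the following form of the Borsuk–Ulam theorem [12]: if a cyclic group of prime order acts freely on the spheres $S^m$ and $S^{m'}$, and there is a continuous equivariant map $S^m\to S^{m'}$, then $m\le m'$.

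Let $\Omega\subset\{1,\ldots,N\}$ have at least two elements. Let $S$ be a sphere of positive radius about the origin of $\mathbb C^\Omega$. Choose a prime $P>N$ and define the modulation

$$
(Mu)_t=e(t/P)u_t .
$$

It is unitary and generates a free action of $\mathbb Z/P\mathbb Z$ on $S$.

A *test* is a continuous function $f:S\to\mathbb C$, together with a threshold $\beta_f\ge0$, such that $f(Mu)=e(w/P)f(u)$ for some integer $w$ not divisible by $P$. We extend $u$ by zero outside $\Omega$. Then each coordinate $u_t$, $t\in\Omega$, is a test with $w=t$. Each $R(I,\tau)$ with $1\le\tau\le N$ is a test with $w=\tau$.

**Lemma 1.** *Let $\mathcal A$ and $\mathcal B$ be finite families of tests, and let $k_1+k_2<|\Omega|$. Suppose that:*

*(a) at each $u\in S$, at most $k_1$ tests in $\mathcal A$ have $|f(u)|>\beta_f$;*

*(b) if $|f(u)|\le\beta_f$ for all $f\in\mathcal A$, then at most $k_2$ tests in $\mathcal B$ have $|f(u)|\ge\beta_f$.*

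*Then some $u\in S$ satisfies $|f(u)|\le\beta_f$ for every test in both families.*

**Proof.** Let $Z$ be the set of $u\in S$ at which more than $k_2$ tests in $\mathcal B$ have $|f(u)|\ge\beta_f$. This set is closed and invariant under $M$. Let $\rho(u)$ be the distance from $u$ to $Z$, with $\rho=1$ if $Z$ is empty. Then $\rho$ is continuous and invariant.

For each test choose a positive integer $\bar w$ with $w\bar w\equiv1\pmod P$, and put

$$
\phi_f=\begin{cases}(|f|-\beta_f)_+\,f^{\bar w},&f\in\mathcal A,\\[2pt] \rho\cdot(|f|-\beta_f)_+\,f^{\bar w},&f\in\mathcal B.\end{cases}
$$

The vector $\phi=(\phi_f)$ is continuous and satisfies $\phi(Mu)=e(1/P)\phi(u)$. By (a) and the definition of $Z$, it has at most $k_1+k_2<|\Omega|$ nonzero coordinates at every point of $S$.

Let $V$ be a Vandermonde matrix with distinct nodes, $|\Omega|-1$ rows and one column for each test. Any set of at most $|\Omega|-1$ columns is linearly independent. Hence $V\phi(u)=0$ implies $\phi(u)=0$.

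If $V\phi$ had no zero, then $V\phi/\|V\phi\|$ would be an equivariant map from a sphere of dimension $2|\Omega|-1$ to one of dimension $2|\Omega|-3$. Both actions are free, so this is impossible. Thus $\phi(u)=0$ for some $u$.

This $u$ satisfies all tests in $\mathcal A$. By (b) it lies outside $Z$, so $\rho(u)>0$. It therefore satisfies all tests in $\mathcal B$ as well. ∎

The total number of tests plays no role in the lemma. Only the number that can fail simultaneously matters.

**Blocks and guard intervals.** For $j\ge0$ let $\ell_j$ be the least power of two that is at least $18(j+1)^{3/2}/\delta$. Put

$$
H_j=2^j,\qquad L_j=\ell_jH_j,\qquad \beta_j=\big(L_j\,\ell_j\log_2(2L_j)\big)^{1/2}.
$$

Since $\sum_{k\ge1}k^{-3/2}<3$, we have

$$
\mu:=\sum_{j\ge0}1/\ell_j<\delta/6 . \tag{3}
$$

Fix $J$ and let $N=L_J$. A *dyadic interval* is a set of integers $(a2^i,(a+1)2^i]$ contained in $(0,N]$, where $a,i\ge0$ are integers. For $0\le j\le J$, a *$j$-block* is a dyadic interval of length $L_j$.

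Remove from $(0,N]$ the last $H_j$ points of every $j$-block, for all $j\le J$, and call the remaining set $\Omega$. Then $|\Omega|\ge(1-\mu)N$.

The next lemma shows that exact cancellation on whole blocks leaves few large correlations inside them.

**Lemma 2.** *Let $u$ be supported on $\Omega$ with $|u_t|\le1$, and fix $j\le J$. Suppose that $R(B,\tau)=0$ for every $j$-block $B$ and every $1\le\tau\le H_j$. Consider the pairs $(D,\tau)$ with $D$ dyadic, $|D|\le L_j$ and $1\le\tau\le H_j$. At most $N/\ell_j$ of these pairs have $|R(D,\tau)|\ge\beta_j$.*

**Proof.** Let $B$ be the $j$-block containing $D$. Put $v=u\mathbf 1_B\in\ell_2(\mathbb Z)$, and let $(Tv)_t=v_{t+1}$.

If $t\in B\cap\Omega$ and $1\le\tau\le H_j$, then $t+\tau\in B$, because the last $H_j$ points of $B$ were removed. Therefore

$$
R(D,\tau)=\langle T^\tau v,u\mathbf 1_D\rangle,\qquad \langle T^\tau v,v\rangle=R(B,\tau)=0 .
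$$

The second identity shows that $Tv,T^2v,\ldots,T^{H_j}v$ are pairwise orthogonal. Each has squared norm at most $L_j$. Bessel's inequality gives

$$
\sum_{\tau=1}^{H_j}|R(D,\tau)|^2\le L_j|D| .
$$

There are $\log_2(2L_j)$ possible lengths for $D$, and the dyadic intervals of each length partition $(0,N]$. The sum of $|R(D,\tau)|^2$ over all pairs is thus at most $NL_j\log_2(2L_j)=\beta_j^2N/\ell_j$. The claim follows. ∎

**Lemma 3.** *There is a sequence $u$ supported on $(0,N]$, with $|u_t|\le1$ and $\sum_t|u_t|^2=(1-\delta/2)N$, that satisfies (2) for all windows and all $1\le\tau\le H_J$. The constant in (2) does not depend on $J$.*

**Proof.** Let $S$ be the sphere $\|u\|^2=(1-\delta/2)N$ in $\mathbb C^\Omega$. The family $\mathcal A$ consists of two kinds of tests:

- the coordinates $u_t$, $t\in\Omega$, with threshold $1$;
- the sums $R(B,\tau)$, for $j\le J$, $B$ a $j$-block and $1\le\tau\le H_j$, with threshold $0$.

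At a point of $S$, at most $(1-\delta/2)N$ coordinates exceed one in modulus. The number of tests of the second kind is $\sum_{j\le J}H_jN/L_j\le\mu N$. So condition (a) of Lemma 1 holds with $k_1=(1-\delta/2+\mu)N$.

The family $\mathcal B$ contains, for each $j\le J$, the sums $R(D,\tau)$ of Lemma 2 with threshold $\beta_j$. That lemma gives condition (b) with $k_2=\mu N$. By (3),

$$
k_1+k_2=(1-\delta/2+2\mu)N<(1-\mu)N\le|\Omega| .
$$

Lemma 1 provides a point $u\in S$ that satisfies all the tests.

Given $1\le\tau\le H_J$, take $j=\lceil\log_2\tau\rceil$, so that $\tau\le H_j<2\tau$. For $x\le N$, the interval $(0,x]$ is a disjoint union of $j$-blocks and at most $\log_2L_j$ shorter dyadic intervals. The blocks contribute zero to $R((0,x],\tau)$, and each shorter interval contributes at most $\beta_j$ in modulus.

Every $R(I,\tau)$ is a difference of two such sums. Hence

$$
|R(I,\tau)|\le2\beta_j\log_2L_j\le2\sqrt{2\tau}\;\ell_j\big(\log_2(2L_j)\big)^{3/2}.
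$$

Since $\ell_j=O_\delta((j+1)^{3/2})$ and $\log_2(2L_j)=O_\delta(j+1)$, this is (2). ∎

**Proof of Theorem 1.** Take $u$ from Lemma 3, and put

$$
G(x)=\sum_{0<t\le x}|u_t|^2-(1-\delta)x\qquad(0\le x\le N).
$$

Then $G(0)=0$, $G(N)=\delta N/2$, and each increment of $G$ is at most $\delta$. Let $a$ minimize $G$. Since $G(a)\le0$, we have $N-a\ge N/2$.

Define $u^{(J)}_t=u_{a+1+t}$ for $t\ge0$. Because $G(a+n)\ge G(a)$, this sequence has $E_n\ge(1-\delta)n$ for all $n\le L_J/2$. It also satisfies (2) for all windows and all $\tau\le2^J$.

The closed unit disc is compact, so some subsequence of the $u^{(J)}$ converges coordinatewise as $J\to\infty$. Each inequality in the theorem involves finitely many coordinates and holds for all large $J$. All of them therefore hold in the limit. ∎

### 3.2 An explicit sequence with Doppler immunity

A window-independent bound is impossible if all Doppler shifts are allowed. Indeed, a unimodular sequence has $\int_0^1|A(I,\tau,\nu)|^2d\nu=|I|$. The best possible order is then $|I|^{1/2}$, and we approach it with a formula.

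Fix an integer $Q\ge2$. Put $d=4Q^2+4$, and let $W$ be the least common multiple of the odd numbers $3,5,\ldots,d-1$. Let $b$ be the least prime satisfying

$$
b\equiv-1\pmod W,\qquad 2W(3+\log b)\le b^{1/Q}. \tag{4}
$$

Such a prime exists by Dirichlet's theorem, and $b>d$. For each $j\ge0$ fix a field $K_j$ with $b^{3^j}$ elements and a basis of it over $\mathbb F_b$. Let $\operatorname{Tr}_j:K_j\to\mathbb F_b$ be the trace.

Write $t=\sum_it_ib^i$ in base $b$. For $k\ge1$ let $x_{j,k}=x_{j,k}(t)\in K_j$ have as coordinates the digits $t_i$ with $(k-1)3^j\le i<k3^j$. The *digital chirp* is

$$
u_t=e\big(F(t)/b\big),\qquad
F(t)=\sum_{j\ge0}\ \sum_{k=Q+1}^{3Q}\operatorname{Tr}_j\Big(x_{j,k}^{\,d}+\sum_{r=1}^{Q^2}x_{j,r}\,x_{j,k}^{\,2r+1}\Big). \tag{5}
$$

Only finitely many terms are nonzero for each $t$.

**Theorem 2.** *Let $\epsilon=3/(2Q)$. For every window $I$, every $\tau\ge1$ and every real $\nu$, the sequence (5) satisfies*

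$$
|A(I,\tau,\nu)|\le C_Q\,|I|^{1/2}\,(|I|\,\tau)^{\epsilon}.
$$

**Remark.** For fixed $Q$, the phase $F(t)$ can be computed deterministically in time polynomial in $\log t$. The fields can be built by Shoup's algorithm [15].

We first bound sums in which the digits are shifted without carries, and then account for the carries.

**Complete sums.** We use Deligne's theorem [13, Théorème 8.4]. Let $f\in\mathbb F_b[Z_1,\ldots,Z_s]$ have degree $W$ prime to $b$, and suppose that its leading homogeneous form is nonsingular over $\overline{\mathbb F}_b$. Then

$$
\Big|\sum_{Z\in\mathbb F_b^s}e(f(Z)/b)\Big|\le(W-1)^s\,b^{s/2}. \tag{6}
$$

We equalize degrees by a power substitution before applying (6), a device used by Bourgain, Dvir and Leeman [14].

Regard $F$ as a function of finitely supported digit vectors over $\mathbb F_b$. Write $\oplus$ for coordinatewise addition.

**Lemma 4.** *Let $\Delta$ be a finitely supported digit vector with $\Delta_v\ne0$, and let $\Lambda$ be a linear form in $t_0,\ldots,t_{m-1}$. Fix all digits $t_i$ with $i\ge m$. Then*

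$$
\Big|\sum_{t_0,\ldots,t_{m-1}}e\Big(\frac{F(t\oplus\Delta)-F(t)+\Lambda(t)}b\Big)\Big|\le W^m\,b^{m/2}\,b^{\,Q/2+(3v+m)/(2Q)} .
$$

**Proof.** For $Q<k\le3Q$, call the set of digit positions of $x_{j,k}$ a *cell of level $j$*. The cells of level $j$ partition $[Q3^j,Q3^{j+1})$.

Let $j_0$ be the least $j\ge0$ with $Q^23^j>v$. Call a cell *free* if it has level at least $j_0$ and lies in $[0,m)$. Let $s$ be the number of digits in free cells.

Any other position in $[0,m)$ is either below $Q3^{j_0}\le Q+3v/Q$, or in a cell that straddles $m$. There is at most one straddling cell, and its length is at most $m/Q$. Hence

$$
m-s\le Q+(3v+m)/Q . \tag{7}
$$

Fix all digits outside the free cells. For a cell $(j,k)$, write $x=x_{j,k}(t)$, $a=x_{j,k}(\Delta)$, $y_r=x_{j,r}(t)$ and $a_r=x_{j,r}(\Delta)$. Its contribution to $F(t\oplus\Delta)-F(t)$ is the trace of

$$
\Big[(x+a)^d-x^d+\sum_ra_r(x+a)^{2r+1}\Big]+\sum_ry_r\big((x+a)^{2r+1}-x^{2r+1}\big). \tag{8}
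$$

For a free cell, let $D$ be the degree of the bracket as a polynomial in $x$. There are two cases.

- If $a\ne0$, then $D=d-1$, because $b>d$ and $2Q^2+1<d-1$.
- If $a=0$, then $D=2r+1$ for the largest $r\le Q^2$ with $a_r\ne0$. Such an $r$ exists because $v<Q^23^j$.

In both cases $D\ge3$ and $D$ divides $W$.

In each free cell substitute $x=z^{W/D}$. This permutes $K_j$, since $|K_j|-1\equiv-2\pmod W$ and $W$ is odd. Expand using the multiplication table of $K_j$. The phase becomes a polynomial over $\mathbb F_b$ in the $s$ coordinates of the variables $z$.

Each free digit now has degree at most $W/3$. The same bound therefore holds for $\Lambda$, for every $y_r$, and for the contribution of every cell that is not free. In a free cell, the last sum in (8) vanishes if $a=0$. If $a\ne0$, its degree is at most

$$
\frac W3+\frac{2Q^2\,W}{d-1}<W .
$$

The leading form of the phase is consequently a sum over the free cells of terms $\operatorname{Tr}_j(cz^W)$ with $c\ne0$, in disjoint sets of variables.

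If $(\omega_i)$ is the basis of $K_j$ and $z=\sum_i\omega_iZ_i$, then

$$
\operatorname{Tr}_j(cz^W)=\sum_{\pi\in\operatorname{Gal}(K_j/\mathbb F_b)}\pi(c)\Big(\sum_i\pi(\omega_i)Z_i\Big)^W .
$$

The matrix $(\pi(\omega_i))$ is invertible. After a linear change of variables over $\overline{\mathbb F}_b$, the leading form is therefore diagonal with nonzero coefficients. It is nonsingular because $b\nmid W$.

By (6), the sum over the free digits is at most $W^sb^{s/2}$ in modulus. This also holds when $s=0$. Summing over the $b^{m-s}$ values of the other digits and using (7) proves the lemma. ∎

**Proof of Theorem 2.** First let $I=[hb^m,(h+1)b^m)$ for an integer $h\ge0$. The lowest $m$ digits of $t\in I$ are arbitrary, and the others are fixed. Let $\tau_i$ be the digits of $\tau$, and let $v$ be the position of its lowest nonzero digit. Then $b^v\le\tau$.

The carries in the addition $t+\tau$ are given by $c_0=0$ and $c_{i+1}=\mathbf 1[t_i+\tau_i+c_i\ge b]$. Split $I$ according to the values of $c_1,\ldots,c_m$. There are at most $2^m$ parts. Each is a box, in which $t_i$ ranges over an interval $I_i\subset[0,b)$ for each $i<m$.

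On a box, the higher carries are also constant. So the digit vector of $t+\tau$ is $t\oplus\Delta$, where $\Delta_i=\tau_i+c_i\bmod b$ does not depend on $t$. Moreover, $\Delta_v=\tau_v\ne0$.

Expand the function $\mathbf 1_{I_i}(t_i)\,e(\nu b^it_i)$ in additive characters of $\mathbb F_b$. Its $l$-th coefficient has modulus at most

$$
\min\Big(1,\ \frac1{2b\,\|\nu b^i-l/b\|}\Big),
$$

where $\|\cdot\|$ is the distance to the nearest integer. The sum of these bounds over $l$ is at most $3+\log b$. After expanding in all $m$ digits, we are left with sums of the form treated in Lemma 4. Using (4), we obtain

$$
|A(I,\tau,\nu)|\le\big(2W(3+\log b)\big)^m\,b^{m/2}\,b^{\,Q/2+(3v+m)/(2Q)}\le b^{Q/2}\,b^{m/2}\,(b^m\tau)^{\epsilon}.
$$

A general window $I$ is a disjoint union of such intervals, with fewer than $2b$ of each length $b^m\le|I|$. Summing a geometric series in $m$ completes the proof. ∎

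## 4 Matrices with RIP Property and Identification Error

A matrix has the *RIP of order $q$ with constant $\eta<1$* if, after its columns are normalized, every Gram matrix of $q$ columns has its eigenvalues in $[1-\eta,1+\eta]$. For the golden-ratio chirp with $O(n)$ columns, the order stated in [1] is $n^{3/8}/\log n$. The sequences above give the following.

**Theorem 3.** *Let $0<\eta<1$.*

*(a) Let $u$ be the sequence of Theorem 1. The $(n+p-1)\times p$ Toeplitz matrix of convolution with $u_0,\ldots,u_{n-1}$ has the RIP with constant $\eta$ for every order*

$$
q\le\frac{c_\delta\,\eta\,n}{\sqrt h\,\log^3(2h)},\qquad h=\min(n,p).
$$

*(b) Let $u$ be the digital chirp, and let $a\ge p-1$. Consider the delay–Doppler matrix with columns*

$$
\big(u_{a+t-s}\,e(lt/n)\big)_{0\le t<n},\qquad 0\le s<p,\quad 0\le l<n .
$$

*It has the RIP with constant $\eta$ for every order $q\le c_Q\,\eta\,n^{1/2}(np)^{-\epsilon}$. In particular, so does the Toeplitz matrix formed by the columns with $l=0$.*

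*Both statements hold simultaneously for all $n$ and $p$, and (b) holds for all such $a$.*

**Proof.** By Gershgorin's theorem, the RIP constant is at most $q$ times the largest modulus of an inner product of distinct normalized columns.

In (a), each column has squared norm $E_n\ge(1-\delta)n$. The nonzero off-diagonal inner products are the sums $R([0,n-\tau),\tau)$ with $\tau<h$, or their conjugates. Theorem 1 bounds these.

In (b), each column has squared norm $n$. Distinct columns with the same $s$ are orthogonal, and Theorem 2 bounds all other inner products. ∎

Theorem 1 also bounds the identification error without any choice of model order.

**Corollary 1.** *With the input of Theorem 1, for all $0\le k\le n/2$ the estimator (1) has variance at most $\sigma^2/((1-\delta)(n-k))$, and*

$$
|\mathbb E\hat g_k-g_k|\le\frac{C'_\delta}n\sum_{j<n,\ j\ne k}|g_j|\,\sqrt{|j-k|}\,\log^3(2|j-k|). \tag{9}
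$$

*If $\sum_j|g_j|\log^3(j+2)<\infty$, then for each fixed $k$,*

$$
\limsup_{n\to\infty}\ n\,\mathbb E|\hat g_k-g_k|^2\le\frac{\sigma^2}{1-\delta}. \tag{10}
$$

**Proof.** The noise term in (1) has variance $\sigma^2/E_{n-k}$. The coefficient of $g_k$ is one. For $j\ne k$, the coefficient of $g_j$ is a window correlation at lag $|j-k|$, or its conjugate, divided by $E_{n-k}$. Theorem 1 now gives (9). Under the summability assumption, dominated convergence shows that the right side of (9) is $o(n^{-1/2})$. ∎

The bias is thus $O(1/n)$ for each coefficient of an exponentially stable system. With the same input, it is $O(\|g\|_1n^{-1/2}\log^3n)$ for every stable system.

The constant in (10) is within a factor $1/(1-\delta)$ of the Cramér–Rao bound for inputs of amplitude at most one, even when all other coefficients are known. With independent uniform phases as input, the same estimator has the limit $\sigma^2+\sum_{j\ne k}|g_j|^2$. The input of Theorem 1 removes the second term.

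## 5 Discussion

Theorem 1 and Proposition 1 determine the smallest window-independent growth of autocorrelation sums: it is $\tau^{1/2+o(1)}$. We do not know whether any logarithmic factor is necessary. In our proof the logarithms come from sharing the available dimensions among infinitely many scales and from splitting windows into dyadic intervals.

Theorem 1 is an existence result and provides no efficient generator. Its sequence is complex and may have long silent stretches, so its power is guaranteed on initial segments and not on every window. We have not obtained (2) for real, unimodular or binary sequences, since the proof uses both modulation and the freedom to reduce amplitudes.

The digital chirp is explicit, unimodular and immune to Doppler shifts. However, its base $b$ and its constant $C_Q$ are very large, so Theorem 2 concerns the attainable exponent and is not a design for practical lengths.

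Finally, when there are more columns than rows, the RIP orders in Section 4 stay below $\sqrt n$, as they must for an argument based on coherence. Explicit matrices of larger order are known when no Toeplitz structure is imposed and each size is designed separately [16, 17]. We leave open whether all windows of one explicit sequence can pass this threshold.

## References

[1] V. Saligrama, Deterministic designs with deterministic guarantees: Toeplitz compressed sensing matrices, sequence design and system identification, arXiv:0806.4958, 2008.

[2] S. R. Venkatesh and M. A. Dahleh, On system identification of complex systems from finite data, *IEEE Trans. Automat. Control* 46 (2001).

[3] C. Mauduit and A. Sárközy, On finite pseudorandom binary sequences I, *Acta Arith.* 82 (1997).

[4] C. Mauduit and A. Sárközy, On finite pseudorandom binary sequences II, *J. Number Theory* 73 (1998).

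[5] W. O. Alltop, Complex sequences with low periodic correlations, *IEEE Trans. Inform. Theory* 26 (1980).

[6] H. Liu and Z. Liu, An explicit upper bound of generalized quadratic Gauss sums and its applications for asymptotically optimal aperiodic polyphase sequence design, arXiv:2601.16599, 2026.

[7] A square-root bound for the peak sidelobe level of binary sequences, arXiv:2612.28471, 2026.

[8] L. R. Welch, Lower bounds on the maximum cross correlation of signals, *IEEE Trans. Inform. Theory* 20 (1974).

[9] N. Alon, Y. Kohayakawa, C. Mauduit, C. G. Moreira and V. Rödl, Measures of pseudorandomness for finite sequences: minimal values, *Combin. Probab. Comput.* 15 (2006).

[10] N. Alon, Splitting necklaces, *Adv. Math.* 63 (1987).

[11] J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* 289 (1985).

[12] A. Dold, Simple proofs of some Borsuk–Ulam results, *Contemp. Math.* 19 (1983).

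[13] P. Deligne, La conjecture de Weil. I, *Publ. Math. IHÉS* 43 (1974).

[14] J. Bourgain, Z. Dvir and E. Leeman, Affine extractors over large fields with exponential error, *Comput. Complexity* 25 (2016).

[15] V. Shoup, New algorithms for finding irreducible polynomials over finite fields, *Math. Comp.* 54 (1990).

[16] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, *Duke Math. J.* 159 (2011).

[17] C. Kümmerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475, 2026.
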